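# Optimally Tuned SGLD for Logistic Regression Costs $N^{3/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** At constant stepsize, Stochastic Gradient Langevin Dynamics (SGLD) costs about as much as the full-gradient Euler scheme. We ask what it costs when the whole sequence of stepsizes and batchsizes is optimised, for a posterior that is neither Gaussian nor well conditioned. We answer this for logistic regression with $N$ covariates in the unit ball, a Gaussian prior of precision $N/\kappa$, and labels drawn from the model. Every one-dimensional marginal must be accurate relative to its own standard deviation. Up to logarithms, the optimal cost for the worst design is $N+\kappa\sqrt N$ in every dimension $d\ge4$. Constant stepsizes, polynomially decaying stepsizes and every stable Euler scheme need $N\kappa$. For a standard normal prior the two costs are $N^{3/2}$ and $N^2$. The term $\kappa\sqrt N$ is invisible in a Gaussian analysis. It arises because subsampling noise in well-determined directions pushes the poorly determined ones, with a sign that no schedule can change.

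## 1 Introduction

SGLD (Welling and Teh, 2011) replaces the gradient in the Euler discretisation of the Langevin equation by a minibatch estimate. Nagapetyan et al. (2017) proposed to judge it by the cost of obtaining correct credible intervals from the endpoints of independent paths. They found a cost of order $N\log N$ for every batchsize, and concluded that subsampling gains at most a constant factor. Their analysis keeps the stepsize constant and assumes that each likelihood term is strongly log-concave. Logistic regression violates this assumption, but their experiments suggested that it behaves in the same way.

Later work has developed this picture (Brosse et al., 2018). Johndrow et al. (2020) and Pillai et al. (2024) prove lower bounds that are linear or nearly linear in $N$. Majka et al. (2026) refine the comparison with the Euler scheme, with constant stepsizes and a fixed condition number.

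When the condition number $\kappa$ grows with $N$, a polynomial gap remains. The SGLD bound of Paulin and Whalley (2026) gives a cost of at least $N\kappa$ in our setting, as does the stochastic gradient sampler of F. Chen et al. (2026). Proximal samplers with variance reduction achieve $\tilde O(N+\kappa\sqrt{Nd})$ (Lee et al., 2021; F. Chen et al., 2026). That bound holds for general finite sums and in total variation, but it concerns different algorithms.

An estimator built from endpoints allows the stepsize to vary freely along each path. We determine the best cost that this freedom permits. Unmodified SGLD attains $\tilde O(N+\kappa\sqrt N)$ for all marginals, with no dependence on the dimension, and no stable schedule does better. To our knowledge neither bound was known.

Several ingredients come from optimisation. Geometrically decaying stepsizes are nearly optimal for the last iterate of least-squares SGD (Ge et al., 2019; Wu et al., 2021). For non-quadratic losses, SGD has a bias proportional to the stepsize (Dieuleveut et al., 2020), and its noise induces a drift along flat directions (Blanc et al., 2020). We also use the self-concordance of the logistic loss (Bach, 2010). Marginal error bounds with weak dimension dependence were studied for the Euler scheme by Y. Chen et al. (2024).

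Section 2 gives the setting, the results and the assumptions. Section 3 proves the upper bound and Section 4 the lower bounds. Sections 5 and 6 discuss consequences and limitations.

## 2 Background and Main Results

Let $a_1,\dots,a_N\in\mathbb R^d$ be covariates, $y_i\in\{0,1\}$ labels, and $\sigma(u)=1/(1+e^{-u})$. With the prior $\mathcal N(\mu,m^{-1}I)$, the posterior is $\pi\propto e^{-V}$, where
$$V(x)=\frac m2|x-\mu|^2+\sum_{i=1}^N\big[\log(1+e^{a_i\cdot x})-y_i\,a_i\cdot x\big].$$
It is invariant for the Langevin equation
$$dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dW_t.\tag{1}$$
A *schedule* is a deterministic sequence $(h_k,n_k)_{0\le k<K}$. SGLD draws $\theta_0$ from the prior and iterates
$$\theta_{k+1}=\theta_k-h_k\Big[m(\theta_k-\mu)+\frac N{n_k}\sum_{i\in S_k}(\sigma(a_i\cdot\theta_k)-y_i)a_i\Big]+\sqrt{2h_k}\,\xi_k.\tag{2}$$
Here $S_k$ is a uniform subset of size $n_k$ and $\xi_k\sim\mathcal N(0,I)$, all independent. The Euler scheme is the case $n_k=N$. We write
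$$\kappa=\frac Nm,\qquad t_k=\sum_{j<k}h_j,\qquad T=t_K,\qquad \gamma_k=\frac{Nh_k}{n_k},\qquad \mathrm{cost}=\sum_{k<K}n_k.$$

As motivation, take the Gaussian toy model (Vollmer et al., 2016) with a flat prior and posterior precision $\lambda$. Suppose that the sample variance equals the model variance. The relative excess variance $\varrho_k=\lambda\operatorname{Var}\theta_k-1$ then satisfies
$$\varrho_{k+1}=(1-h_k\lambda)^2\varrho_k+\lambda^2h_k\gamma_k .$$
To serve all $\lambda\in[m,N]$, a constant schedule needs $\gamma_k=O(1/N)$ for a time $1/m$, which costs $N\kappa$. The geometric schedule $\gamma_k\propto T-t_k+1/N$ serves them all in logarithmically many passes through the data, as in least squares. The Gaussian calculation thus predicts that $\kappa$ is almost free.

Heuristically, this prediction misses the following effect. Subsampling adds a variance of order $\gamma_k$ to each logit $a_i\cdot\theta_k$. Since $\sigma$ is curved, this creates a mean force. In a direction of curvature $\lambda$ the force can be as large as $\gamma_k\sqrt{N\lambda}$, which moves the chain by $\gamma_k\sqrt N$ posterior standard deviations. We should therefore need $\gamma_k=O(N^{-1/2})$ for a time $1/m$, at cost $\kappa\sqrt N$. We prove that this obstruction is real, and that there is no other in any dimension.

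### Additional Notation

The letters $c,C$ denote positive absolute constants, and $N$ always exceeds an absolute constant. We write $a\lesssim b$ for $a\le C(\log N)^Cb$, and $\preceq$ for the order on symmetric matrices. We put $w_\pm=\max(\pm w,0)$.

### 2.1 Main Results

Let $s_v^2=\operatorname{Var}_\pi(v\cdot x)$. We call a schedule **$\delta$-accurate** if, with $X\sim\pi$,
$$W_2\big(\mathrm{Law}(v\cdot\theta_K),\mathrm{Law}(v\cdot X)\big)\le\delta s_v\qquad\text{for all }v\in\mathbb R^d.$$
The mean and standard deviation of every linear predictor are then correct to within $\delta s_v$. An average over $\delta^{-2}$ independent paths estimates any $1$-Lipschitz function of $v\cdot x$ with root mean squared error $O(\delta s_v)$.

For fixed small $\delta$ and labels drawn from the model, we prove the following.

- **(A1)** For every design in every dimension, SGLD with batchsize one and an explicit schedule is $\delta$-accurate at cost $\lesssim N+\kappa\sqrt N$ (Theorem 7).
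- **(A2)** For one design in dimension four, every stable $\delta$-accurate schedule costs at least $c(N+\kappa\sqrt N)$, even if it is chosen with knowledge of the data (Theorem 12).
- **(A3)** On that design, constant schedules and all stable Euler schemes cost at least $cN\kappa$. Polynomially decaying stepsizes cost at least $cN\kappa/\log N$.
- **(A4)** For $m=1$ and any $d\ge4$, the optimal worst-case cost at batchsize $n$ is $N^{3/2}+nN$, up to logarithms.

### 2.2 Assumptions

We assume **L1** and **L2** throughout.

- **L1** $|a_i|\le1$ for all $i$, and $1\le m\le N/2$.
- **L2** The schedule is stable: $Nh_k\le1$ for all $k$.

The second is the stability condition of Nagapetyan et al. (2017). Define
$$H(x)=\nabla^2V(x)=mI+\sum_i\sigma'(a_i\cdot x)a_ia_i^\top,\qquad G(x)=\sum_i(\sigma(a_i\cdot x)-y_i)^2a_ia_i^\top .$$
Then $I\preceq mI\preceq H\preceq NI$. The upper bound also uses a one-sided form of the information identity.

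- **L3** For some $\Lambda\in[1,N]$, we have $\pi\{x:G(x)\preceq\Lambda H(x)\}\ge1-N^{-20}$.

We use two standard consequences of $H\succeq mI$ (see Bakry et al., 2014). First, $\mathbb E_\pi|x-x^*|^2\le d/m$, where $x^*$ is the mode. Second, every $1$-Lipschitz $f$ satisfies
$$\mathbb E_\pi e^{t(f-\pi(f))}\le e^{t^2/(2m)}.\tag{3}$$

**Lemma 1.** *(i) Suppose that a parameter is drawn from the prior and the labels from the logistic model. With probability at least $1-N^{-2}$, **L3** holds with $\Lambda=23\log N$.*

*(ii) For arbitrary labels with $\max_i|\mathbb E_\pi a_i\cdot x|\le B$, **L3** holds with $\Lambda=\min\{N,4e^{B+7\sqrt{(\log N)/m}}\}$.*

*Proof.* (i) Let $x$ be a posterior draw. By Bayes' rule, given $x$ the labels are independent Bernoulli$(\sigma(a_i\cdot x))$ variables. So $H^{-1/2}GH^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most one. They act on a common subspace of dimension at most $N$, and the mean of the sum is $\preceq I$.

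For such sums the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) says that the norm exceeds $t\ge1$ with probability at most $N(e/t)^t$. At $t=23\log N$ this is at most $N^{-22}$. Now apply Markov's inequality over the labels.

(ii) By (3), with posterior probability at least $1-N^{-20}$, all logits have modulus at most $B+7\sqrt{(\log N)/m}$. Use $1/\sigma'(u)\le4e^{|u|}$, and note that $G\preceq NH$ always holds. ∎

## 3 Logistic regression with subsampling: the upper bound

Assume **L3**, and fix a batchsize $n$ and $\delta\in[1/N,1]$. For a large absolute constant $C_0$, put
$$\rho=\frac{\delta}{(\log N)^{C_0}},\qquad r=\min(d,N),\qquad \bar h=\frac{\rho^2}{N+mr},\qquad T=\frac{3\log N}m .$$
We consider schedules of total time $T$ with $K\le N^6$ and
$$h_k\le\min\Big\{\frac{\rho^2n}{\Lambda N}\Big(T-t_k+\frac1N\Big),\ \frac{\rho n}{\Lambda N^{3/2}},\ \bar h\Big\}.\tag{4}$$
The constants hidden in the error estimates below do not depend on $C_0$. We take $N$ large enough that $\rho\ge N^{-2}$. Until Theorem 7 we assume $d\le N$.

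Since $|\sigma''|\le\sigma'\le1/4$, the function $\log\sigma'$ is $1$-Lipschitz. Hence, for $|t|\le1$,
$$|\sigma(u+t)-\sigma(u)|\le2\sigma'(u)|t|,\qquad|\sigma(u+t)-\sigma(u)-\sigma'(u)t|\le\sigma'(u)t^2.\tag{5}$$
With $w_i=\sigma'(a_i\cdot x)$, Cauchy–Schwarz gives, for all $u\in\mathbb R^d$ and $c_i\in\mathbb R$,
$$\Big|H(x)^{-1/2}\Big(mu+\sum_iw_ic_ia_i\Big)\Big|^2\le m|u|^2+\sum_iw_ic_i^2.\tag{6}$$

The first lemma reverses the Brascamp–Lieb inequality. It lets us measure errors with the local Hessian.

**Lemma 2.** *For all $v$, we have $\mathbb E_\pi[v^\top H^{-1}v]\le e\,s_v^2$ and $s_v^2\ge|v|^2/N$.*

*Proof.* Let $\bar w_i=\mathbb E_\pi w_i$, $\bar H=\mathbb E_\pi H$ and $u=\bar H^{-1}v$. Integration by parts gives $\operatorname{Cov}_\pi(v\cdot x,u\cdot\nabla V)=u\cdot v$ and $\mathbb E_\pi(u\cdot\nabla V)^2=u^\top\bar Hu=u\cdot v$. Hence $s_v^2\ge u^\top\bar Hu\ge|v|^2/N$.

Since $v=mu+\sum_i\bar w_i(a_i\cdot u)a_i$, inequality (6) yields
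$$v^\top H^{-1}v\le m|u|^2+\sum_i\frac{\bar w_i^2}{w_i}(a_i\cdot u)^2 .$$
Applying (3) to $\log w_i$ with $t=\pm1$ gives $\bar w_i\,\mathbb E_\pi w_i^{-1}\le e$. So the right side has mean at most $e\,u^\top\bar Hu$. ∎

### 3.1 The linearised dynamics

Let $X$ solve (1) with $X_0\sim\pi$. Write $H_k=H(X_{t_k})$ and
$$\Phi_{j,k}=(I-h_{k-1}H_{k-1})\cdots(I-h_jH_j),\qquad\Phi_{k,k}=I.$$
These matrices have norm at most one.

**Lemma 3.** *There is an event $\Omega$, determined by $X$ and of probability at least $1-3N^{-14}$, on which $G(X_{t_k})\preceq\Lambda H_k$ for all $k\le K$ and*
$$|v\cdot(X_t-X_s)|\le C\sqrt{(|t-s|+\bar h)\log N}\qquad(s,t\in[0,T])\tag{7}$$
*whenever $v$ is a covariate or a coordinate vector.*

*Proof.* The first property follows from stationarity, **L3** and a union bound.

For the second we use the decomposition of Lyons and Zheng (1988). By reversibility, $X_{T-t}$ solves (1) for another Brownian motion $\hat W$. Subtracting the two equations removes the drift:
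$$\sqrt2\,(X_t-X_s)=(W_t-W_s)-(\hat W_{T-s}-\hat W_{T-t}).$$
It therefore suffices to prove (7) for Brownian motion. Take a grid of mesh $\bar h\ge N^{-6}$. Apply the Gaussian tail bound to pairs of grid points and the reflection principle within cells. A union bound over these polynomially many events finishes the proof. ∎

Put $q(t)=(t+1/N)^{-1}$ and $L=\log(1+NT)$. By **L2**, $q$ changes by a factor of at most two over one step. Comparison with an integral gives
$$\sum_{l=j}^{k-1}h_l\,q(t_k-t_l)\le L,\qquad\sum_{l=j}^{k-1}h_l\,q(t_l-t_j)\le2L.\tag{8}$$
The next lemma shows that the non-commuting product $\Phi$ smooths almost as well as it would for a constant Hessian. The proof freezes coefficients, as in the theory of non-autonomous parabolic equations (Acquistapace and Terreni, 1987).

**Lemma 4.** *On $\Omega$, $\|H_k^{1/2}\Phi_{j+1,k}H_j^{1/2}\|\lesssim q(t_k-t_j)$ for all $j<k$.*

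*Proof.* Let $\omega=1/(24L)$. We first claim that if $0\prec A\preceq NI$ and $-\omega A\preceq H_l-A\preceq\omega A$ for $j\le l<k$, then
$$\|A^{1/2}\Phi_{j,k}A^{1/2}\|\le4q(t_k-t_j).\tag{9}$$
Let $\Psi_{j,k}=\prod_{l=j}^{k-1}(I-h_lA)$. Then $\|A\Psi_{j,k}\|\le\sup_{0<\lambda\le N}\lambda e^{-\lambda(t_k-t_j)}\le2q(t_k-t_j)$, and
$$\Phi_{j,k}=\Psi_{j,k}-\sum_{l=j}^{k-1}h_l\Psi_{l+1,k}(H_l-A)\Phi_{j,l}.$$
By induction on $k$, the left side of (9) is at most
$$2q(t_k-t_j)+16\omega\sum_{l=j}^{k-1}h_l\,q(t_k-t_l)\,q(t_l-t_j).$$
Since $q(s)q(t)\le q(s+t)(q(s)+q(t))$, (8) bounds this by $(2+48\omega L)q(t_k-t_j)$. This proves (9).

By (7) there is $\ell=c/\log^3N$ such that every logit moves by at most $\omega/2$ over any time interval of length $\ell$. On such an interval we may take any of its Hessians as $A$. If $t_k-t_j\le\ell$, the lemma follows from (9) with $A=H_j$.

Otherwise choose $j<j'\le k'<k$ with $t_{j'}-t_{j+1}$ and $t_k-t_{k'}$ in $[\ell/4,\ell/3]$. Since $H\succeq I$, (9) bounds both $\|H_k^{1/2}\Phi_{k',k}\|$ and $\|\Phi_{j+1,j'}H_j^{1/2}\|$ by $16/\ell$. The middle factor $\Phi_{j',k'}$ is a contraction. The product is therefore $\lesssim1\lesssim q(T)$. ∎

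Let $\tilde\theta$ follow (2) from $\tilde\theta_0=X_0$, with $\sqrt{h_k}\,\xi_k=W_{t_{k+1}}-W_{t_k}$. Let $\zeta_k$ be its stochastic gradient minus $\nabla V(\tilde\theta_k)$. The error $e_k=\tilde\theta_k-X_{t_k}$ satisfies
$$e_{k+1}=(I-h_kH_k)e_k+h_k(D_k-R_k-\zeta_k),$$
where
$$R_k=\nabla V(\tilde\theta_k)-\nabla V(X_{t_k})-H_ke_k,\qquad D_k=\frac1{h_k}\int_{t_k}^{t_{k+1}}\big(\nabla V(X_s)-\nabla V(X_{t_k})\big)ds.$$
Let $\nu$ be the first $k$ with $\max_i|a_i\cdot e_k|>1$. For $k\le\min(\nu,K)$ we have $e_k=f_k+b_k$, where
$$f_k=-\sum_{j<k}h_j\mathbf 1_{j<\nu}\Phi_{j+1,k}\zeta_j,\qquad b_k=\sum_{j<k}h_j\Phi_{j+1,k}(D_j-R_j).$$
The fluctuation $f_k$ may have a large norm, so we control it one direction at a time. The bias $b_k$ turns out to be small in the full Hessian norm. This division is what removes the dimension.

### 3.2 Controlling the variance

**Lemma 5.** *Condition on $(X,W)$ and suppose that $\Omega$ holds. Then, for every $v$,*
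$$\mathbb E[(v\cdot f_K)^2\mid X,W]\lesssim\rho^2\,v^\top H_K^{-1}v.\tag{10}$$
*Moreover, with conditional probability at least $1-N^{-14}$,*
$$\max_{i,k}|a_i\cdot f_k|^2\lesssim\rho/\sqrt N.\tag{11}$$

*Proof.* After conditioning, the matrices $\Phi$ are deterministic and the minibatches remain independent. So $f_k$ is a sum of martingale differences. For $j<\nu$, (5) gives
$$G(\tilde\theta_j)\preceq2G(X_{t_j})+2H_j\preceq4\Lambda H_j.$$
Given the past, $h_ju\cdot\zeta_j$ is a sum of $n$ centred terms drawn without replacement, each bounded by $2\gamma_j|u|$. Expectations of convex functions of such a sum can only increase if it is drawn with replacement (Hoeffding, 1963, Theorem 4). Hence, for $j<\nu$, its conditional variance is at most
$$\Sigma_j(u)=4\Lambda h_j\gamma_j\,u^\top H_ju,$$
and its conditional moment generating function is at most $e^{\lambda^2\Sigma_j(u)}$ when $2\gamma_j|u||\lambda|\le1$.

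The first constraint in (4) reads $\Lambda\gamma_jq(T-t_j)\le\rho^2$. Together with Lemma 4 it gives
$$\sum_j\Sigma_j(\Phi_{j+1,K}^\top v)\lesssim\rho^2\,v^\top H_K^{-1}v\sum_jh_j\,q(T-t_j).$$
Now (8) yields (10).

For (11), fix $i,k$ and put $u_j=\Phi_{j+1,k}^\top a_i$. Since $u_{j-1}=(I-h_jH_j)u_j$, we have $h_ju_j^\top H_ju_j\le|u_j|^2-|u_{j-1}|^2$. The second constraint in (4) reads $\Lambda\gamma_j\le\rho/\sqrt N$. Telescoping gives $\sum_j\Sigma_j(u_j)\le4\rho/\sqrt N$.

The values $\lambda=\pm(4\rho/\sqrt N)^{-1/2}$ are admissible, and for them $\mathbb E[e^{\lambda a_i\cdot f_k}\mid X,W]\le e$. Markov's inequality at level $25\log N$ and a union bound give (11). ∎

### 3.3 Controlling the bias

**Lemma 6.** *If $C_0$ is large enough and both $\Omega$ and (11) hold, then $\nu>K$ and $|H_K^{1/2}b_K|\lesssim\rho$.*

*Proof.* By (5), (6) and (7),
$$|H_j^{-1/2}D_j|^2\lesssim(md+N)\bar h=\rho^2.$$
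Put $\beta_j=|H_j^{1/2}b_j|$ and $w_i=\sigma'(a_i\cdot X_{t_j})$. Then $|a_i\cdot b_j|\le\beta_j$ and $\sum_iw_i(a_i\cdot b_j)^2\le\beta_j^2$. For $j<\nu$, (5) and (6) give
$$|H_j^{-1/2}R_j|\le\Big(\sum_iw_i(a_i\cdot e_j)^4\Big)^{1/2}\le\sqrt N\max_i|a_i\cdot f_j|^2+2\beta_j^2\lesssim\rho+\beta_j^2 .$$
By Lemma 4 and (8), there is a number $1\le B\lesssim1$ with
$$\beta_k\le B\big(\rho+\max_{j<k}\beta_j^2\big)\qquad\text{for }k\le\min(\nu,K).$$
Choose $C_0$ so that $4B^2\rho\le1$. Induction from $\beta_0=0$ gives $\beta_k\le2B\rho\le1/2$ for all these $k$. With (11), this gives $\max_i|a_i\cdot e_k|<1$, so $\nu\le K$ is impossible. ∎

### 3.4 Cost bounds

**Theorem 7.** *Assume **L1** and **L3**, and let $d$ be arbitrary. Every schedule with batchsize $n$, total time $T=3(\log N)/m$ and at most $N^6$ steps that satisfies (4) is $\delta$-accurate. Taking equality in (4), and shortening the last step to end at $T$, gives*
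$$\mathrm{cost}\lesssim\frac{\Lambda N}{\delta^2}+\frac{\Lambda\kappa\sqrt N}{\delta}+\frac{n(\kappa+\min(d,N))}{\delta^2}.\tag{12}$$

*Proof.* First let $d\le N$, and let $\Omega'$ be the event that $\Omega$ and (11) hold. Lemmas 2, 5 and 6 give
$$\mathbb E[(v\cdot e_K)^2\mathbf 1_{\Omega'}]\lesssim\rho^2\,\mathbb E[v^\top H_K^{-1}v]\lesssim\rho^2s_v^2.$$
The likelihood gradient and its estimate both have norm at most $N$, so
$$|e_{k+1}|\le|e_k|+2Nh_k+m\int_{t_k}^{t_{k+1}}|X_s-X_{t_k}|\,ds.$$
By (3), $\|X_s-x^*\|_{L^4}\le C\sqrt{d/m}$, and hence $\|e_K\|_{L^4}\lesssim N$. The complement of $\Omega'$ has probability at most $4N^{-14}$. Its contribution to $\|v\cdot e_K\|_{L^2}$ is thus $\lesssim N^{-5/2}|v|\le\rho s_v$. For large $C_0$ we conclude that $\|v\cdot e_K\|_{L^2}\le\delta s_v/2$.

Next, run $\theta$ and $\tilde\theta$ with the same minibatches and noise. The Jacobian of a step of (2) is symmetric with spectrum in $[0,1-mh_k]$. Also $\|\theta_0-X_0\|_{L^2}\le3N$, because $|x^*-\mu|\le N/m$. Therefore
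$$\|v\cdot(\theta_K-\tilde\theta_K)\|_{L^2}\le3Ne^{-mT}|v|\le3N^{-3/2}s_v\le\delta s_v/2.$$
This proves accuracy when $d\le N$.

If $d>N$, apply the above on an $N$-dimensional subspace containing the covariates. Both $\pi$ and the law of $\theta_K$ factorise over this subspace and its orthogonal complement. On the complement, both are isotropic Gaussians with the same mean. The variance of the chain starts at $1/m$ and obeys $s\mapsto(1-mh_k)^2s+2h_k$. It therefore stays between $1/m$ and $1/(m(1-m\bar h/2))$, and the relative error there is at most $m\bar h\le\delta$. The squared errors on the two subspaces add, and so do the posterior variances.

Finally, write the right side of (4) as $h(T-t_k)$. The function $h$ is nondecreasing, so
$$K\le1+\int_0^T\frac{d\tau}{h(\tau)}\le1+\frac{\Lambda NL}{\rho^2n}+\frac{\Lambda N^{3/2}T}{\rho n}+\frac{(N+mr)T}{\rho^2}.$$
This is less than $N^6$, and multiplying by $n$ gives (12). ∎

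**Remark.** One coupling serves all $v$. After whitening by the posterior covariance, the joint law of any $p$ linear predictors therefore has $W_2$ error at most $\delta\sqrt p$. The theorem also covers a constant stepsize of order $\min\{\rho^2n/(\Lambda N^2),\bar h\}$, at cost $\lesssim(\Lambda N\kappa+nr)/\delta^2$.

## 4 Logistic regression with subsampling: the lower bounds

Let $N$ be a multiple of four, $d=4$, $\varepsilon=\kappa^{-1/2}$ and $\mu=(-5/2,0,0,0)$. The design consists of four groups of $N/4$ observations, with covariates
$$(1,0,0,0),\qquad(\tfrac12,\varepsilon,0,0),\qquad(0,0,1,0),\qquad(0,0,0,\varepsilon).$$
Let $p_j$ be the proportion of ones in group $j$. In this section $x$ denotes the first coordinate of the parameter, and $z$ is $\sqrt m$ times the second. The first two logits are then $x$ and $x/2+z/\sqrt N$. Define
$$g(p)=\frac{\sqrt p}{\sqrt p+\sqrt{1-p}},\qquad\text{so that }g(\sigma(x))=\sigma(x/2).$$

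**Lemma 8.** *With probability at least $c$, labels drawn from the model satisfy*
$$p_1\in[\tfrac1{20},\tfrac1{10}],\quad p_3,p_4\in[\tfrac14,\tfrac34],\quad|p_2-g(p_1)|\le\frac C{\sqrt N},\quad\mathbb E_\pi[x^2+z^2]\le C.\tag{13}$$

*Proof.* Uniformly in $m\ge1$, the prior gives positive mass to the cube of half-width $1/10$ around $\mu$. By the law of large numbers, the conditions on $p_1,p_3,p_4$ therefore hold with probability bounded below.

Let $x^\circ$ be the first coordinate of the true parameter. Both $p_1-\sigma(x^\circ)$ and $p_2-\sigma(x^\circ/2)$ have $L^2$ norm at most $2/\sqrt N$, and $g$ is Lipschitz on $[1/40,1/5]$. The mean of $\mathbb E_\pi[x^2+z^2]$ over the labels equals the prior moment, which is bounded. By Markov's inequality, the last two conditions remove an arbitrarily small probability once $C$ is large. ∎

From now on we fix labels satisfying (13). Put $J_s=\{k<K:T-t_{k+1}<s\}$. Then
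$$\min(T,s)\le\sum_{k\in J_s}h_k\le s+\frac1N,\qquad\mathrm{cost}\ge\frac{\min(T,s)^2}{\sum_{k\in J_s}h_k^2/n_k},\tag{14}$$
where the second statement follows from Cauchy–Schwarz.

We also use the variance formula for sampling without replacement. If group $j$ has entry $b$ in some coordinate, the within-group variation of its labels shows that this coordinate of the stochastic gradient has conditional variance at least
$$\tfrac14b^2p_j(1-p_j)\,N^2\Big(\frac1{n_k}-\frac1N\Big).\tag{15}$$

### 4.1 Bounding the variance from below

**Lemma 9.** *There is an absolute $\delta_0\in(0,1)$ such that every stable $\delta_0$-accurate schedule satisfies*
$$T\ge\frac cm,\qquad\sum_{k\in J_{1/N}}\frac{h_k^2}{n_k}\le\frac C{N^3}.$$

*Proof.* Let $u$ be the third or fourth coordinate, with covariate entry $b=1$ or $b=\varepsilon$. Its marginal posterior has potential
$$V_b(u)=\frac{mu^2}2+\frac N4\big(\log(1+e^{bu})-pbu\big),\qquad p\in[\tfrac14,\tfrac34],$$
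and its mode satisfies $|bu^*|\le\log3$. The map $u\mapsto u-h_kV_b'(u)$ has derivative at least $1-h_k\lambda>0$, where $\lambda=m+Nb^2/16$. The law of total variance and (15) give
$$\operatorname{Var}u_{k+1}\ge e^{-4h_k\lambda}\operatorname{Var}u_k+cb^2h_k^2N^2\Big(\frac1{n_k}-\frac1N\Big).\tag{16}$$
Here we used $1-s\ge e^{-2s}$ on $[0,3/4]$.

Take $b=\varepsilon$. Then $V_b''=m(1+\sigma'(\varepsilon u)/4)$ and $\mathbb E_\pi(\varepsilon u-\varepsilon u^*)^2\le1/N$. The inequality $\operatorname{Var}_\pi u\le\mathbb E_\pi[1/V_b'']$ of Brascamp and Lieb (1976) gives $\operatorname{Var}_\pi u\le(1-c)/m$. By (16), $\operatorname{Var}u_K\ge e^{-5mT}/m$. For small $\delta_0$, accuracy therefore forces $mT\ge c$.

Take $b=1$. Then $cN\min(t^2,|t|)\le V_b(u^*+t)-V_b(u^*)\le Nt^2/2$, so $\operatorname{Var}_\pi u\le C/N$. Accuracy and (16) give $\sum_{J_{1/N}}h_k^2(1/n_k-1/N)\le C/N^3$. Finally, $\sum_{J_{1/N}}h_k^2\le2/N^2$ by **L2** and (14). ∎

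### 4.2 Bounding the bias from below

A Taylor expansion would capture the force of Section 2 only for small $\gamma_k$. To cover all schedules we need a global inequality. Let $\alpha=g'(p_1)$ and
$$F_1=\sigma(x)-p_1,\qquad F_2=\sigma\Big(\frac x2+\frac z{\sqrt N}\Big)-p_2,\qquad\Delta=g(p_1)+\alpha F_1-\sigma(x/2).$$

**Lemma 10.** *We have $1<\alpha<2$, and $\Delta\ge cF_1^2$ for all $x\in\mathbb R$.*

*Proof.* With $s=\sqrt{p(1-p)}$, we have $g'(p)=1/(2s(1+2s))$. This gives the bounds on $\alpha$. It also shows that $g''<0$ on $(0,1/2)$ and $g''>0$ on $(1/2,1)$.

The tangent at $p_1$ therefore lies strictly above $g$ on $[0,1/2]\setminus\{p_1\}$. Since $\alpha>1$ and $g(p_1)>p_1$, it also exceeds $g(1)=1$ at $p=1$. By convexity it lies strictly above $g$ on $[1/2,1]$.

The gap divided by $(p-p_1)^2$ thus extends to a positive continuous function of $(p_1,p)\in[1/20,1/10]\times[0,1]$. Take its minimum and set $p=\sigma(x)$. ∎

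Let $\eta=m/\sqrt N$ and $\chi=2\alpha/(2+\alpha)$. Define
$$w=z-\eta\chi(x-\mu_1),\qquad Q(w)=w-w_-^2,\qquad\varphi(x)=\int_{\sigma^{-1}(p_1)}^x(\sigma(s)-p_1)\,ds\ \ge0.$$
The correction in $w$ removes the linear effect of $x$ on $z$ and leaves the one-signed force $\Delta$.

**Lemma 11.** *There are absolute $\eta_0,c_1\in(0,1)$ such that, for $\eta\le\eta_0$, the process $Z_k=Q(w_k)+c_1\eta\varphi(x_k)$ satisfies*
$$\mathbb E_kZ_{k+1}\ge\big(1-\tfrac32mh_k\big)Z_k+mh_k\big(c\sqrt N\gamma_k-C\big)$$
*for every stable schedule. Here $\mathbb E_k$ denotes conditioning on $\theta_k$.*

*Proof.* We drop the index $k$ and mark updated values with a prime. Note that $mh\le1/\kappa\le N^{-1/2}$ and $\gamma\le1$.

*Step 1: the update of $w$.* The second logit equals $x/2+\chi(x-\mu_1)/\kappa+w/\sqrt N$. Since $\sigma'(u)\le e^{-|u|}$, adding the middle term to $x/2$ changes $\sigma(x/2)$ by at most $C/\kappa$, uniformly in $x$. The mean value theorem and (13) then give
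$$F_2=\alpha F_1-\Delta+\frac{\vartheta w+O(1)}{\sqrt N},\qquad\vartheta\in[0,\tfrac14].\tag{17}$$
By (2), $w'=(1-mh)w+Y$, where $Y$ is the sum of two independent terms. One is a centred Gaussian of variance at most $10mh$. The other is $-mh\sqrt N$ times a minibatch average of numbers bounded by $3$. This average has mean
$$\tfrac14\big(F_2-\chi(F_1+F_2/2)\big)=\frac{F_2-\alpha F_1}{4+2\alpha}.$$
It follows that
$$\mathbb E_kY=\frac{mh}{4+2\alpha}\big(\sqrt N\Delta-\vartheta w+O(1)\big),\qquad|\mathbb E_kY|\le3\eta,\qquad\operatorname{Var}_kY\le mh(9\eta\sqrt N\gamma+10).$$
Combining these three statements,
$$\mathbb E_kY^2\le Cmh\big(\eta\sqrt N(\gamma+\Delta)+\eta|w|+1\big).$$

*Step 2: the drift of $Q$.* Put $w^\circ=(1-mh)w$. Since $Q'(w)=1+2w_-$ is $2$-Lipschitz, we have $Q(w')\ge Q(w^\circ)+Q'(w^\circ)Y-Y^2$. Checking the two signs of $w$ separately, and using $\Delta\ge0$, gives
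$$Q(w^\circ)\ge(1-\tfrac32mh)Q(w)+mh\big(\tfrac12w+\tfrac14w_-^2\big),$$
$$Q'(w^\circ)\,\mathbb E_kY\ge mh\big(\tfrac18\sqrt N\Delta-\tfrac1{16}w_+-C(1+w_-)\big).$$
For small $\eta_0$ these inequalities yield
$$\mathbb E_kQ(w')\ge(1-\tfrac32mh)Q(w)+mh\big(\tfrac1{16}\sqrt N\Delta+\tfrac14|w|-C\eta\sqrt N\gamma-C\big).\tag{18}$$

*Step 3: the drift of $\varphi$.* Write $\varphi(x')=\varphi(x)+F_1\cdot(x'-x)+B(x'-x)$, where $B$ is convex and nonnegative. The function $(x-\mu_1)F_1-\varphi(x)$ is bounded. By (17) and Lemma 10,
$$F_1\mathbb E_k[x'-x]=-mh(x-\mu_1)F_1-\frac{Nh}4F_1\Big(F_1+\frac{F_2}2\Big)\ge-mh(\varphi+C)-CNh\Big(\Delta+\frac{1+|w|}{\sqrt N}\Big).$$
By Jensen's inequality, deleting the Gaussian part of $x'-x$ can only decrease $\mathbb E_kB$. If $|x|\le4$, the remaining increment is bounded, and $B(t)\ge ct^2$ on its range. Then (15) gives $\mathbb E_kB\ge cNh(\gamma-1/N)$. If $|x|>4$, Lemma 10 gives $\Delta\ge c\ge c\gamma$. In both cases
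$$\mathbb E_kB\ge Nh(c\gamma-C\Delta-C/N).$$
Since $\eta Nh=mh\sqrt N$, we obtain
$$\eta\,\mathbb E_k\varphi(x')\ge(1-mh)\eta\varphi(x)+mh\big(c\sqrt N\gamma-C\sqrt N\Delta-C|w|-C\big).\tag{19}$$

*Step 4.* Add $c_1$ times (19) to (18). Choose $c_1$ so small that the coefficients of $\Delta$ and $|w|$ remain nonnegative. Then decrease $\eta_0$ until the coefficient $c_1c-C\eta$ of $\sqrt N\gamma$ is at least $c_1c/2$. Since $\varphi\ge0$, the lemma follows. ∎

### 4.3 Cost bounds

**Theorem 12.** *Let $1\le m\le N/2$, and take the design above with labels satisfying (13). Every stable $\delta_0$-accurate schedule has*
$$\mathrm{cost}\ge c\,(N+\kappa\sqrt N).$$
*If the batchsize is a constant $n$, the following also hold.*

1. *For any stepsizes, $\mathrm{cost}\ge cn\kappa$.*
2. *For a constant stepsize, $\mathrm{cost}\ge cN\kappa$.*
3. *For $h_k=a(b+k)^{-s}$ with $b\ge1$ and $s\in[0,1]$, $\mathrm{cost}\ge cN\kappa/\log N$.*

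*Proof.* Lemma 9 and (14) give $\mathrm{cost}\ge cN$. If $\eta>\eta_0$, then $\kappa\sqrt N\le N/\eta_0$ and the main bound follows.

Suppose that $\eta\le\eta_0$. Put $\Pi_k=\prod_{k<j<K}(1-\frac32mh_j)$. Then $\sum_k\Pi_kmh_k\le2/3$ by telescoping, and $\Pi_k\ge e^{-3}$ on $J_{1/m}$. Under the prior, $\mathbb EZ_0\ge-C$. Accuracy and (13) give
$$\mathbb EZ_K\le C(1+\mathbb E|x_K|+\mathbb E|z_K|)\le C.$$
Iterating Lemma 11 therefore yields
$$mN^{3/2}\sum_{k\in J_{1/m}}\frac{h_k^2}{n_k}=m\sqrt N\sum_{k\in J_{1/m}}h_k\gamma_k\le C.$$
Since $T\ge c/m$, (14) gives $\mathrm{cost}\ge cN^{3/2}/m=c\kappa\sqrt N$.

Statement 1 follows from $K\ge NT\ge c\kappa$.

For nonincreasing stepsizes, Lemma 9 and (14) give $h_{K-1}\le Cn/N^2$. In case 2 we have $T=Kh_{K-1}$, so $nK\ge cN\kappa$. In case 3 we have $h_k\le h_{K-1}K/(k+1)$, so $nK(1+\log K)\ge cN\kappa$. This proves statement 3 when $K\le N^2$, and the statement is immediate otherwise. ∎

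By Lemmas 1 and 8, Theorems 7 and 12 apply to the same datasets with probability bounded below. Appending zero coordinates extends the example to every $d\ge4$. This establishes (A1)–(A4).

## 5 Conclusion

For logistic regression, optimally tuned SGLD has worst-case cost $N+\kappa\sqrt N$, up to logarithms. A polylogarithmic number of passes through the data suffices for all designs exactly when $\kappa\lesssim\sqrt N$. Beyond that point the Gaussian calculation underestimates the cost by a power of $N$.

With a prior of unit variance, subsampling gains a factor $\sqrt N$ over every stable Euler scheme. The batchsize is immaterial up to $n\approx\sqrt N$, and the cost grows linearly in $n$ afterwards. At batchsize one, the stepsize $N^{-2}$ identified by Nagapetyan et al. (2017) is needed only at the end of the path. Up to logarithms, almost all the work is done at stepsize $N^{-3/2}$.

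## 6 Outlook

We have not optimised the logarithmic factors or the dependence on $\delta$, so (4) should be read as a scaling law and not as a tuning rule. The lower bound assumes independent minibatches, a start from the prior, and a stable schedule that does not react to the path. It does not cover preconditioning, control variates or reshuffling.

Two questions remain. The first is the corresponding optimal cost for SGLD with control variates when $d$ grows with $N$, since the mode may then lie far from the bulk of the posterior. The second is whether occasional steps beyond the stability limit can reduce the exponent $3/2$.

## References

- P. Acquistapace and B. Terreni (1987). A unified approach to abstract linear nonautonomous parabolic equations. *Rend. Sem. Mat. Univ. Padova* 78.
- F. Bach (2010). Self-concordant analysis for logistic regression. *Electron. J. Stat.* 4.
- D. Bakry, I. Gentil and M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
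- G. Blanc, N. Gupta, G. Valiant and P. Valiant (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.
- H. Brascamp and E. Lieb (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- N. Brosse, A. Durmus and É. Moulines (2018). The promises and pitfalls of stochastic gradient Langevin dynamics. *NeurIPS*.
- F. Chen, S. Chewi, C. Daskalakis and A. Rakhlin (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Y. Chen, X. Cheng, J. Niles-Weed and J. Weare (2024). Convergence of unadjusted Langevin in high dimensions: delocalization of bias. arXiv preprint.
- A. Dieuleveut, A. Durmus and F. Bach (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.* 48.
- R. Ge, S. Kakade, R. Kidambi and P. Netrapalli (2019). The step decay schedule. arXiv:1904.12838.
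- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- J. Johndrow, N. Pillai and A. Smith (2020). No free lunch for approximate MCMC. arXiv:2010.12514.
- Y. T. Lee, R. Shen and K. Tian (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.
- T. Lyons and W. Zheng (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- M. Majka, T. Nagapetyan, Ł. Szpruch, Y. Wu and D. Zhuang (2026). On the computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750.
- T. Nagapetyan, A. Duncan, L. Hasenclever, S. Vollmer, Ł. Szpruch and K. Zygalakis (2017). The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692.
- D. Paulin and P. Whalley (2026). Theoretical guarantees for stochastic gradient Langevin dynamics. arXiv:2610.01651.
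- N. Pillai, A. Smith and A. Zaman (2024). No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- S. Vollmer, K. Zygalakis and Y. W. Teh (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR* 17.
- M. Welling and Y. W. Teh (2011). Bayesian learning via stochastic gradient Langevin dynamics. *ICML*.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. Kakade (2021). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. arXiv:2110.06198.
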